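# Sampling thresholds for nonparametric estimation of the autocovariance of a stationary random field

Claude

*Autonomous unpublished manuscript*

**Summary.** A stationary $\rho^*$-mixing field with four finite moments, whose covariance has Hölder smoothness $r$, is observed without error at $n$ independent random sites in a region of $\mathbb R^d$ of scale $\lambda$. Hall and Patil found the limit law of integrated squared error over a bounded set of lags, at rate $\lambda^{-d}$, under conditions that require $n\gg\lambda^{d+d^2/(4r)}$. For their design densities, we give an estimator with the same limit law whenever $n\gg\lambda^{d+d^2/(4r+2d)}$. If the field is Gaussian, and the design density is positive and Hölder of order $\max(r,d/2)$ on a known open set, the law holds up to a scale factor whenever $n\gg\lambda^{d+d^3/\{2(2r+d)(r+d)\}}$. In that setting we find the minimax rate for $n\ge\lambda^d$, exactly if $d>\min(r,2)$ and within an arbitrarily small power of $n$ if $d=\min(r,2)$. The last exponent is therefore best possible, in the minimax sense, for every $d\ge2$. For Gaussian processes on the line with $r>3/2$, and design densities of bounded variation, $n\gg\lambda$ is enough.

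Mathematics Subject Classification (2020): 62G05, 62G20, 62M30

## 1 Introduction

A weakly dependent stationary field, recorded at every point of a region of volume $\lambda^d$, reveals its covariance $\rho$ on a bounded set of lags with integrated squared error (ISE) of order $\lambda^{-d}$. Usually the field is seen only at $n$ scattered sites. This paper asks how large $n$ must be for that accuracy to be kept.

Hall and Patil (1994, Theorem 3.1) gave a sufficient condition. They took the sites to be $\lambda U_1,\dots,\lambda U_n$, with the $U_i$ drawn independently from an unknown, compactly supported density $f$. They assumed $r$ bounded derivatives of $\rho$ and $f$, eight moments, and weak dependence. For a kernel estimator with bandwidth $b$ they proved that $\lambda^d\,\mathrm{ISE}$ converges in law to the integral of a squared Gaussian field. Their conditions include $b^{2r}\lambda^d\to0$ and $n^{1-\eta}b^{d/2}\lambda^{-d}\to\infty$ for some $\eta>0$. These force

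$$n/\lambda^{d+\nu}\to\infty \tag{1.1}$$

with $\nu=d^2/(4r)$.

We show that fewer sites suffice. With their design densities and mixing condition, and only four moments, a different estimator has the same limit law under (1.1) with $\nu=d^2/(4r+2d)$. If the field is Gaussian, and $f$ is positive and has smoothness $\max(r,d/2)$ on a known open set, we reach

$$\nu=\frac{d^3}{2(2r+d)(r+d)},$$

and the limit changes only by a scale factor. When $d\ge2$ or $r\le1$, no estimator attains the rate $\lambda^{-d}$ uniformly over Gaussian fields with a smaller $\nu$. When $d=1$, $r>3/2$ and $f$ has bounded variation, the best value for Gaussian processes is $\nu=0$. This determines the Gaussian exponent for every dimension and every integer $r\ge1$. Some values of $\nu$ follow.

| $(d,r)$ | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ | $(3,2)$ |
|---|---|---|---|---|---|
| Hall and Patil | 1/4 | 1/8 | 1 | 1/2 | 9/8 |
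| Four moments (sufficient) | 1/6 | 1/10 | 1/2 | 1/3 | 9/14 |
| Gaussian (optimal) | 1/12 | 0 | 1/3 | 1/6 | 27/70 |

There are two reasons for the gain. First, a smooth positive definite function has Fourier coefficients with small tails in $\ell^1$, and not just in $\ell^2$. Thresholding turns this into the equivalent of $d/2$ further derivatives. Secondly, the observations are exact, so most of the noise created by random sampling can be removed by interpolation.

Section 2 constructs the estimator, together with a version that is a covariance function. Section 3 states the results, and Sect. 4 proves them.

Kernel estimators of covariances and variograms from irregular data are also studied by Masry (1983), Hall et al. (1994), García-Soidán et al. (2004) and Li et al. (2007). Subba Rao (2018) treats Fourier-domain quadratic forms, including a positive definite covariance estimator. Kartsioukas et al. (2023) obtain minimax rates for the spectral density at a point from gridded data. Hu and Dette (2026) describe sparse-to-dense transitions for spatial functional data, in terms of the number of observations per curve. We know of no earlier result that lowers Hall and Patil's exponent for general Hölder covariances, or that bounds the best exponent from below.

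Several of our tools are borrowed. Thresholding under $\ell^1$ constraints is due to Donoho and Johnstone (1998), and thresholds that grow with frequency, so as to avoid logarithmic losses, appear in Delyon and Juditsky (1996). The median of independent estimates goes back to Nemirovsky and Yudin (1983). Integrating an interpolant exactly and sampling only its residual is an idea of Bakhvalov (1959); see Leluc et al. (2023), and Kassi and Patilea (2025) for Fourier coefficients of a mean function. Our treatment of mixing rests on Bradley (1992). That random sampling avoids aliasing was shown by Shapiro and Silverman (1960), and the value of closely spaced sites is known in parametric problems (Bachoc 2014).

## 2 Construction of the estimator

Let $X$ be a measurable, strictly stationary real field on $\mathbb R^d$ with covariance $\rho$. It is observed at $t_i=\lambda U_i$, $1\le i\le n$, where the $U_i$ are independent of one another and of $X$, with a bounded, compactly supported density $f$. Neither $f$ nor $EX$ is known. We assume that $\lambda=\lambda(n)\to\infty$ and $n\ge\lambda^d$, and write $\psi_\lambda=\psi(\cdot/\lambda)$ for any function $\psi$.

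Fix $c>0$ and put $\mathscr B=\{t:|t|\le c\}$ and $Q=[-2c,2c]^d$. The norm of $L^2(\mathscr B)$ is $\|\cdot\|$. The norm and inner product of $L^2(Q)$ are $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle$. Let $w$ be an even $C^\infty$ function supported inside $Q$, with $0\le w\le1$ and $w=1$ on $\mathscr B$. Let $\varphi_k$ be $\cos(\pi k^Tt/2c)$ normalised in $L^2(Q)$, where $k$ runs over $\mathbb Z^d$ with $k$ and $-k$ identified. These functions form an orthonormal basis of the even functions.

The estimator depends on numbers $r>0$ and $a\in[0,r]$, and on a bounded taper $g$. The simplest choice is $a=0$, $g\equiv1$. Put

$$V=\lambda^d,\quad \delta=(V/n)^{1/d},\quad \varepsilon=V^{-1/2}\delta^{d+a},\quad T=\varepsilon^{-1/(r+d)},\quad \tau_k=\varepsilon(|k|/T)^{r/2}.$$

Fix an integer $\ell$ with $r(\ell-1)>d$. Divide the sites, by index, into $4\ell-1$ groups of size $N=\lfloor n/(4\ell-1)\rfloor$. One group is the *pilot*, and the others form $2\ell-1$ pairs. Let $\bar X$ be the mean of the pilot observations. Below, $x$ stands for either $X-\bar X$ or the constant function $1$.

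We first define an interpolant $p$ of $x$. If $a=0$, take $p\equiv0$. If $a>0$, fix disjoint closed balls $A_1,\dots,A_J$ in the unit ball, such that interpolation by polynomials of degree at most $r/2$ is uniquely solvable at any choice of one point from each. Small balls around a unisolvent set have this property. Given $y$, find the least integer $j$, $1\le j\le1/\delta$, for which each set $y+j\delta A_i$ contains a pilot site. Take the site of lowest index in each, and let $p(y)$ be the value at $y$ of the polynomial interpolating $x$ there. If there is no such $j$, put $p(y)=0$. By compactness and scaling, the interpolation weights are uniformly bounded.

Let $K$ be a bounded kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,d$. Put $K_\delta=\delta^{-d}K(\cdot/\delta)$. To a site $s$ attach the signed measure $m_s$ made up of an atom of mass $e(s)$ at $s$ and a density $q_s$, where

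$$e(s)=g_\lambda(s)\{x(s)-p(s)\},\qquad q_s(y)=g_\lambda(y)\,p(y)\,K_\delta(y-s).$$

Define

$$H_k(s,s')=V\iint (w\varphi_k)(y'-y)\,m_s(dy)\,m_{s'}(dy').$$

For each pair of groups, average $H_k(s,s')$ over $s$ in the first group and $s'$ in the second. Let $\hat\beta_k$ be the median of the $2\ell-1$ averages, and set

$$\hat\Gamma[x]=\sum_k \operatorname{sgn}(\hat\beta_k)\,(|\hat\beta_k|-\tau_k)_+\,\varphi_k .$$

Only finitely many terms are nonzero, since $\hat\beta_k$ is bounded in $k$ and $\tau_k\to\infty$.

As in Hall and Patil's construction, a ratio removes the effect of the design. Let $\bar\gamma$ be the average of $\hat\Gamma[1]$ over $\mathscr B$, and define on $\mathscr B$

$$\hat\gamma=\max(\hat\Gamma[1],\bar\gamma/2),\qquad \tilde\rho=\hat\Gamma[X-\bar X]/\hat\gamma ,$$

with $\tilde\rho=0$ if $\bar\gamma\le0$.

Finally, let $\mathscr C$ be the set of continuous covariance functions on $\mathbb R^d$. From a fixed sequence that is $\|\cdot\|$-dense in $\mathscr C$, let $\hat\rho$ be the first member with

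$$\|\hat\rho-\tilde\rho\|\le \operatorname{dist}(\tilde\rho,\mathscr C)+n^{-1}. \tag{2.1}$$

Then $\hat\rho$ is a covariance function, and since $\rho\in\mathscr C$,

$$\|\hat\rho-\rho\|\le2\|\tilde\rho-\rho\|+n^{-1}. \tag{2.2}$$

## 3 Rates and limit laws for integrated squared error

### 3.1 Summary

Subsection 3.2 bounds the ISE for all $n\ge\lambda^d$ and gives its limit law above a threshold. Subsection 3.3 gives the lower bound for Gaussian fields. Subsection 3.4 treats smooth processes on the line, where close pairs of sites are common enough to lower the threshold further.

### 3.2 Upper bound and limit law

For a random variable $W$ write $\|W\|_m=(E|W|^m)^{1/m}$. Let $\|\cdot\|_{(r)}$ be the Hölder norm of order $r$. For integer $r$ it bounds the derivatives up to order $r-1$ and their Lipschitz constants. Let $\chi(s)$ be the largest absolute correlation between square-integrable variables determined by $X$ on two sets at distance at least $s$. This is the $\rho^*$-mixing coefficient, which Hall and Patil also use.

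Denote by $\mathscr P(r,a,L)$ the class of fields such that

$$\|X(0)\|_4\le L,\qquad \chi(L)\le\tfrac12, \tag{3.1}$$

$$\|\rho\|_{(r)}\le L, \tag{3.2}$$

and

$$\Big\|\sum_j\alpha_jX(s_j)\Big\|_4\le L\,b^{a/2}\sum_j|\alpha_j| \tag{3.3}$$

whenever $|s_j|\le b\le1$ and $\sum\alpha_jP(s_j)=0$ for all polynomials $P$ of degree at most $r/2$. When $a=0$, (3.3) follows from (3.1).

Of the design and taper we require that $h=gf$ be nonzero and satisfy $\|h\|_{(r)}<\infty$. If $a>0$ we also require $g$ to have compact support in an open set on which $f$ is bounded away from zero and has finite Hölder norm of order $d/2$. Put

$$R_n=\varepsilon^2T^d=\big\{\lambda^{-d/2}(\lambda^d/n)^{1+a/d}\big\}^{(2r+d)/(r+d)} .$$

**Theorem 3.1** *Under these conditions on $f$ and $g$, and uniformly over $\mathscr P(r,a,L)$,*

$$\|\tilde\rho-\rho\|^2+\|\hat\rho-\rho\|^2=O_p(\lambda^{-d}+R_n).$$

For the centred field write $W_y(t)=X(y)X(y+t)-\rho(t)$. We shall see that if $\chi(s)\to0$, then $V^{-1/2}\int_{[0,\lambda]^d}W_y\,dy$ converges in law in $L^2(Q)$ to a centred Gaussian element $Y_0$. Put $\kappa(h)=\int h^4/(\int h^2)^2$.

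**Theorem 3.2** *Assume the same conditions on $f$ and $g$. Let $X$ be a fixed member of $\mathscr P(r,a,L)$ with $\chi(s)\to0$ as $s\to\infty$, and suppose that*

$$n/\lambda^{d+\nu_a}\to\infty,\qquad \nu_a=\frac{d^3}{2(2r+d)(a+d)}. \tag{3.4}$$

*Then $\lambda^{d/2}(\tilde\rho-\rho)$ and $\lambda^{d/2}(\hat\rho-\rho)$ converge in law in $L^2(\mathscr B)$ to $\kappa(h)^{1/2}Y_0$. In particular,*

$$\lambda^d\int_{|t|\le c}(\hat\rho-\rho)^2\ \to\ \kappa(h)\int_{|t|\le c}Y_0^2\quad\text{in law.}$$

*Remark 3.1* Under Hall and Patil's assumptions on $X$ and $f$ we may take $a=0$ and $g\equiv1$. Their integrability condition identifies the covariance of $Y_0$ as $\int E\{W_0(s)W_u(t)\}\,du$, so $\kappa(f)^{1/2}Y_0$ is exactly their limit $Y$. Here $\nu_0=d^2/(4r+2d)$. Our probabilities refer jointly to the field and the design. We do not claim convergence for almost every design, which is the mode in which they state their theorem.

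*Remark 3.2* Let $m=\lfloor r/2\rfloor+1$. The coefficients in (3.3) satisfy $|\sum\alpha_je^{i\theta^Ts_j}|\le\min\{1,(b|\theta|)^m\}\sum|\alpha_j|$. By the spectral bound (4.3) below, (3.2) therefore implies

$$\Big\|\sum\alpha_jX(s_j)\Big\|_2\le Cb^{r/2}\sum|\alpha_j| .$$

So, after enlarging $L$, Gaussian fields satisfy (3.3) with $a=r$. By Hölder's inequality, fields with eight moments satisfy it with $a=r/3$.

*Remark 3.3* If $f$ is positive and Hölder of order $\max(r,d/2)$ on an open set, any nonzero smooth $g$ with compact support in that set is admissible. This covers uniform designs. It also covers Hall and Patil's densities when $d\le2r$, and $\kappa(gf)$ approaches their constant $\kappa(f)$ as $g$ increases to one on $\{f>0\}$.

*Remark 3.4* The bounded set of lags is needed for this limit law. For a nondegenerate Gaussian field with integrable covariance,

$$\operatorname{var}Y_0(t)=\int\{\rho(u)^2+\rho(u+t)\rho(u-t)\}\,du\to\int\rho^2>0\quad\text{as }|t|\to\infty.$$

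Hence $\int_{\mathbb R^d}EY_0^2=\infty$. The whole-space statements in Hall and Patil's Theorems 3.2 and 3.3 therefore cannot apply to such fields.

### 3.3 Lower bound

Let $\mathscr G(r,L)$ be the class of centred stationary Gaussian fields with $\|\rho\|_{(r)}\le L$ and $\rho(t)=0$ for $|t|\ge1$. By Remark 3.2 it lies in $\mathscr P(r,r,L')$ for some $L'$. In this subsection $a=r$, so that

$$R_n=\lambda^{-d(2r+d)/(2r+2d)}\,(\lambda^d/n)^{(2r+d)/d}.$$

**Theorem 3.3** *Let $f$ be any bounded, compactly supported density, possibly known. If $d>\min(r,2)$, there is $c_0>0$ such that for all large $n$ and every estimator $\check\rho$,*

$$\sup_{\mathscr G(r,L)}P\big\{\|\check\rho-\rho\|^2\ge c_0(\lambda^{-d}+R_n)\big\}\ge c_0 .$$

*If $d=\min(r,2)$, the same holds with $n^{-\eta}R_n$ in place of $R_n$, for each $\eta>0$.*

*Remark 3.5* Take a design as in Remark 3.3. If $d>\min(r,2)$, the minimax rate over $\mathscr G(r,L)$ is $\lambda^{-d}+R_n$, and the rate $\lambda^{-d}$ is uniformly attainable if and only if $\liminf n/\lambda^{d+\nu_r}>0$. If $d=\min(r,2)$, the exponent $\nu_r$ still cannot be lowered, but factors smaller than every power of $n$ are not determined. We make no claim of optimality for $a<r$.

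*Remark 3.6* When $n\asymp\lambda^d$ the rate in Theorem 3.1 is $n^{-(2r+d)/(2r+2d)}$. Balancing the bias and variance of a kernel smoother gives the slower rate $n^{-2r/(2r+d)}$.

### 3.4 Smooth processes on the line

Let $d=1$, so that $\delta=\lambda/n$. For $j\ge0$ put $b_j=2^{-j}\delta$, let $u_j$ be the uniform density on $[-b_j,b_j]$, and define

$$G_j=2u_j-u_j*u_j,\qquad G_{-1}=0,\qquad M_j=G_{j+1}-G_{j-1}.$$

Divide the sites into a pilot and four other groups, each of size $N=\lfloor n/5\rfloor$, and let $x=X-\bar X$. Write "ave" for the average over all choices of $s_i$ from group $i$, $1\le i\le4$. Put

$$I_m=\lambda^{m-1}\operatorname{ave}\prod_{i=2}^m u_0(s_i-s_1),\qquad D(t)=\lambda\operatorname{ave}G_0(t-s_2+s_1)\,x(s_1)x(s_2),$$

$$D_j(t)=\lambda^3\operatorname{ave}M_j(t-s_3+s_1)\,u_j(s_2-s_1)\,u_j(s_4-s_3)\,\{X(s_1)-X(s_2)\}\{X(s_3)-X(s_4)\}.$$

Almost surely only finitely many $D_j$ are nonzero. In this subsection $\tilde\rho$ is the even part of $D/I_2+\sum_{j\ge0}D_j/I_4$, or zero if a denominator vanishes, and $\hat\rho$ is defined from it by (2.1).

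**Theorem 3.4** *Let $d=1$ and let $f$ have bounded variation. Suppose that (3.1) holds, and that $\|X(t)-X(0)\|_4\le L|t|^{a/2}$ for a fixed $a>3/2$. Then both estimators have ISE $O_p(\lambda^{-1})$, uniformly over such processes. If also $X$ is fixed, $\chi(s)\to0$ and $n/\lambda\to\infty$, the conclusions of Theorem 3.2 hold with $h=f$.*

*Remark 3.7* The increment condition holds for Gaussian processes satisfying (3.2) with $r>3/2$. The exponent $\nu=0$ cannot be lowered. Indeed, by (4.11), $n$ observations cannot reliably distinguish a Gaussian covariance from its multiple by $1+n^{-1/2}$, so the minimax ISE is at least of order $n^{-1}$. The only Gaussian cases in which we leave the exponent open are $d=1$, $1<r\le3/2$.

## 4 Proofs

Throughout, $n$ is large, and $C$ denotes constants that depend neither on $n$ nor on the member of the class considered. The estimators are unchanged when a constant is added to $X$, so we take $EX=0$. An $O_p$ or $o_p$ term for a function refers to its $L^2$ norm on $Q$ or $\mathscr B$. Let $\mathscr F$ be the $\sigma$-field generated by the whole field $X$ and the pilot sites.

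### Proof of Theorem 3.1

*Step (a). Preliminaries.* Let $\zeta_y$ be a measurable family of variables with bounded second moments, each determined by $X$ within a fixed distance of $y$. For bounded, compactly supported $\psi$, condition (3.1) gives

$$\operatorname{var}\int\psi(y)\zeta_y\,dy\le C\int\psi(y)^2\operatorname{var}(\zeta_y)\,dy. \tag{4.1}$$

The argument is that of Bradley (1992). Cut the integral into unit cubes. Sort these into a bounded number of classes, so that within a class the parts of the field involved are at least $L$ apart. Let $Z_j$ be the centred integrals in one class. If $\sum Z_j$ is split into two subsums $S'$ and $S''$, their correlation is at most $1/2$ in modulus, so $E(S'+S'')^2\le3E(S'-S'')^2$. Averaging over all splits gives $E(\sum Z_j)^2\le3\sum EZ_j^2$. The Cauchy–Schwarz inequality within each cube then yields (4.1).

For a square-integrable function $z$ define

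$$\Gamma_z(t)=V^{-1}\int z(y)z(y+t)\,dy,\qquad \gamma(t)=\Gamma_{h_\lambda}(t)=\int h(u)h(u+t/\lambda)\,du .$$

Both are even, and $\gamma\to\gamma_0=\int h^2>0$ uniformly on $Q$. Conditioning on $X$ and using (4.1),

$$E\bar X^2\le\rho(0)/N+\operatorname{var}\Big(V^{-1}\int Xf_\lambda\Big)\le C/V.$$

By (4.1) again, $V^{-1}\int h_\lambda(y)h_\lambda(y+t)\{X(y)+X(y+t)\}\,dy$ has mean square at most $C/V$ for $t\in Q$. Hence, for $x=X-\bar X$,

$$\Gamma_{xh_\lambda}-\rho\gamma=V^{-1}\int h_\lambda(y)h_\lambda(y+\cdot)\,W_y\,dy+O_p(V^{-1})=O_p(V^{-1/2}). \tag{4.2}$$

This step uses only (3.1) and the fact that $h$ is bounded with compact support.

*Step (b). Coefficients of a smooth covariance.* Let $\varrho$ be a covariance with $\|\varrho\|_{(r)}\le C$ and spectral measure $F$, and let $m=\lceil r\rceil$. The central difference of $\varrho$ at the origin, of order $2m$ and step $v$, equals $\pm\int(2-2\cos\theta^Tv)^mF(d\theta)$ and is $O(|v|^r)$. When $|\theta|\ge u$, the average of the integrand over $|v|\le1/u$ is bounded away from zero. Thus

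$$F(|\theta|\ge u)\le Cu^{-r},\qquad u>0. \tag{4.3}$$

Let $w^*$ be the Fourier transform of $w$. Since $F$ is a nonnegative measure,

$$|\langle w\varrho,\varphi_k\rangle|\le C\int|w^*(\theta-\pi k/2c)|\,F(d\theta).$$

As $w^*$ decreases rapidly, the sum of the integrands over $|k|>u$ is bounded for all $\theta$, and is $O(u^{-r})$ for $|\theta|\le\pi u/4c$. With (4.3), this gives

$$\sum_{|k|>u}|\langle w\varrho,\varphi_k\rangle|\le Cu^{-r},\qquad u\ge1. \tag{4.4}$$

From now on $\varrho=\rho\gamma$ if $x=X-\bar X$, and $\varrho=\gamma$ if $x=1$. Each is a covariance with bounded Hölder norm, so (4.4) applies.

*Step (c). Conditional means.* Uniformly for $y$ in the support of $g_\lambda$,

$$\|p(y)\|_4\le C,\qquad \|x(y)-p(y)\|_4\le C\delta^{a/2}. \tag{4.5}$$

This is trivial for $a=0$. For $a>0$ the first bound holds because the weights are bounded. For the second, note that $f_\lambda$ is bounded below within unit distance of $y$. So for $j\le1/\delta$, the probability that some $y+j\delta A_i$ contains no pilot site is at most $J\exp(-j^d/C)$. Condition on the pilot sites and apply (3.3) with $b=j\delta$, to obtain

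$$E\{x(y)-p(y)\}^4\le C\sum_{j\ge1}(j\delta)^{2a}e^{-(j-1)^d/C}+Ce^{-\lfloor1/\delta\rfloor^d/C}\le C\delta^{2a}.$$

Let $s,s'$ be distinct sites outside the pilot. They are independent of $\mathscr F$ and have density $f_\lambda/V$. The measure $VE(m_s\mid\mathscr F)$ therefore has density

$$z=xh_\lambda+g_\lambda\,p\,(K_\delta*f_\lambda-f_\lambda),$$

and

$$E\{H_k(s,s')\mid\mathscr F\}=\beta_k:=\langle w\Gamma_z,\varphi_k\rangle .$$

If $a=0$ then $z=xh_\lambda$. Otherwise Taylor's theorem gives $|K_\delta*f_\lambda-f_\lambda|\le C(\delta/\lambda)^{d/2}=Cn^{-1/2}$ on the support of $g_\lambda$. In both cases $\|z(y)\|_4\le C$, $E\int z^2\le CV$ and $E\int(z-xh_\lambda)^2\le CV/n$. By the Cauchy–Schwarz inequality,

$$\Gamma_z-\Gamma_{xh_\lambda}=O_p(n^{-1/2}). \tag{4.6}$$

*Step (d). Conditional variances.* Let $\sigma_k^2$ be the variance, given $\mathscr F$, of the average of $H_k$ over one pair of groups. We show that there are nonnegative $\mathscr F$-measurable variables $v_k$ and $S$ with

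$$\sigma_k^2\le v_k^2+S^2,\qquad E\sum_kv_k^2\le C/n,\qquad ES^2\le C\varepsilon^2. \tag{4.7}$$

Since $H_k$ is symmetric, the variance formula for a two-sample $U$-statistic gives

$$\sigma_k^2\le2N^{-1}E\{E(H_k\mid s,\mathscr F)^2\mid\mathscr F\}+N^{-2}E(H_k^2\mid\mathscr F).$$

Write $|m_s|$ for total variation. For fixed $s$, (4.5) and Minkowski's inequality give

$$E|m_s|^4\le C,\qquad Ee(s)^4\le C\delta^{2a},\qquad E\Big(\int q_s^2\Big)^2\le C\delta^{-2d}.$$

Now $E(H_k\mid s,\mathscr F)$ is the $k$th coefficient of $w\int z(y+\cdot)\,m_s(dy)$. By Bessel's inequality the squares of these coefficients sum to at most $|m_s|^2\int_{|y-s|\le C}z(y)^2dy$, which has bounded mean. The first terms in the bound for $\sigma_k^2$ thus have total expectation $O(1/n)$.

For the second terms, separate the product of the two atoms:

$$H_k=Ve(s)e(s')(w\varphi_k)(s'-s)+\langle w\Theta,\varphi_k\rangle,$$

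$$\Theta(t)=V\int q_{s'}(y+t)\,m_s(dy)+Ve(s')\,q_s(s'-t).$$

Both parts of $H_k$ vanish unless $|s-s'|\le C$, an event of probability at most $C/V$. Also

$$\int\Theta^2\le2V^2\Big(|m_s|^2\int q_{s'}^2+|m_{s'}|^2\int q_s^2\Big).$$

Bessel's inequality therefore gives

$$N^{-2}E\sum_k\langle w\Theta,\varphi_k\rangle^2\le Cn^{-2}V\delta^{-d}=C/n .$$

These contributions, together with the first terms, define $v_k^2$. The atomic part of $H_k$ is bounded for all $k$ by $CV|e(s)e(s')|\,I(|s-s'|\le C)$. Let $S^2$ be $2N^{-2}$ times the conditional mean square of this bound. Then $ES^2\le Cn^{-2}V\delta^{2a}=C\varepsilon^2$, which proves (4.7).

*Step (e). Thresholding.* Put $\xi_k=\hat\beta_k-\beta_k$. The $2\ell-1$ averages are independent given $\mathscr F$, and $|\xi_k|>u$ requires $\ell$ of them to be farther than $u$ from $\beta_k$. By Chebyshev's inequality, $P(|\xi_k|>u\mid\mathscr F)\le C(\sigma_k/u)^{2\ell}$. Integrating, and treating the cases $v_k\ge S$ and $v_k<S$ separately,

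$$E\{(|\xi_k|-\tau_k)_+^2\mid\mathscr F\}\le Cv_k^2+CS^2\min\{1,(S/\tau_k)^{2\ell-2}\}.$$

Because $r(\ell-1)>d$ and $T\ge1$, the last terms sum to at most $CS^2\{1+(S/\varepsilon)^{2\ell-2}\}T^d$. So by (4.7),

$$\sum_k(|\xi_k|-\tau_k)_+^2=O_p(n^{-1}+R_n).$$

If $|\xi|\le\tau$, soft thresholding of $\beta+\xi$ at level $\tau$ gives a value between $0$ and $\beta$, and within $2\tau$ of $\beta$. Soft thresholding is a contraction, so for any $\xi$ its error is at most $\min(|\beta|,2\tau)+(|\xi|-\tau)_+$.

Write $\beta_k=\beta_k^0+\Delta_k$, where $\beta_k^0=\langle w\varrho,\varphi_k\rangle$. Applying (4.4) on the shells $2^jT<|k|\le2^{j+1}T$,

$$\sum_k\min(|\beta_k^0|,\tau_k)^2\le C\varepsilon^2T^d+\sum_{|k|>T}\tau_k|\beta_k^0|\le C\varepsilon^2T^d+C\varepsilon T^{-r}\le CR_n .$$

The function $w\Gamma_z$ is even, so it equals $\sum\beta_k\varphi_k$. Combining these bounds with (4.6),

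$$\|\hat\Gamma[x]-w\Gamma_{xh_\lambda}\|_Q^2\le C\sum_k\min(\Delta_k^2,\tau_k^2)+O_p(n^{-1}+R_n). \tag{4.8}$$

*Step (f). The ratio.* By (4.2) and (4.6), $\sum\Delta_k^2$ is $O_p(1/V)$ when $x=X-\bar X$, and $O_p(1/n)$ when $x=1$. Hence

$$\|\hat\Gamma[X-\bar X]-\rho\gamma\|^2=O_p(V^{-1}+R_n),\qquad \|\hat\Gamma[1]-\gamma\|^2=O_p(n^{-1}+R_n).$$

In particular, with probability tending to one, $\gamma_0/3\le\bar\gamma/2\le\gamma$ on $\mathscr B$. On this event $\hat\gamma\ge\gamma_0/3$, $|\hat\gamma-\gamma|\le|\hat\Gamma[1]-\gamma|$, and

$$\tilde\rho-\rho=\hat\gamma^{-1}\big\{\hat\Gamma[X-\bar X]-\rho\gamma-\rho(\hat\gamma-\gamma)\big\}. \tag{4.9}$$

This proves the result for $\tilde\rho$, and (2.2) gives it for $\hat\rho$. ∎

### Proof of Theorem 3.2

*Step (a). The continuous record.* We use the following theorem of Bradley (1992). Suppose a centred, strictly stationary field on $\mathbb Z^d$ has finite variance and its $\rho^*$-mixing coefficient tends to zero. Then its sum over $\{1,\dots,m\}^d$, divided by $m^{d/2}$, has variance converging to some $\sigma^2\in[0,\infty)$ and converges in law to $N(0,\sigma^2)$. The passage to Hilbert space below is standard; compare Tone (2011).

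Put $Z(\psi)=V^{-1/2}\int\psi_\lambda(y)W_y\,dy$. For $u\in L^2(Q)$, (4.1) gives

$$E\langle Z(\psi),u\rangle^2\le C\Big(\int\psi^2\Big)E\langle W_0,u\rangle^2 .$$

Sum this over an orthonormal basis of $L^2(Q)$, and over its tails. Since $E\|W_0\|_Q^2<\infty$, we see that $Z(\psi)$ is tight and that $E\|Z(\psi)\|_Q^2\le C\int\psi^2$.

Fix $u$ and apply Bradley's theorem to the integrals of $\langle W_y,u\rangle$ over unit cubes. Boundary layers are negligible by (4.1). So when $\psi$ is the indicator of a cube, $\langle Z(\psi),u\rangle$ converges in law to $N(0,\sigma_u^2\int\psi^2)$, with $\sigma_u^2$ independent of the cube. Disjoint closed cubes are separated after dilation by a distance of order $\lambda$. Since $\chi\to0$, their joint characteristic function factorises in the limit. The convergence thus holds for linear combinations of indicators of disjoint closed cubes, and by $L^2$ approximation for every bounded, compactly supported $\psi$. Therefore $Y_0$ exists, and $Z(\psi)\to(\int\psi^2)^{1/2}Y_0$ in law.

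By (4.1), replacing $h_\lambda(y+t)$ by $h_\lambda(y)$ in (4.2) causes an error whose mean square norm is at most

$$CV^{-1}\sup_{t\in Q}\int\{h(v+t/\lambda)-h(v)\}^2dv=o(V^{-1}).$$

So, for $x=X-\bar X$,

$$V^{1/2}(\Gamma_{xh_\lambda}-\rho\gamma)\to\Big(\int h^4\Big)^{1/2}Y_0\quad\text{in law in }L^2(Q). \tag{4.10}$$

In particular $Y_0$ is even. No smoothness of $h$ or $\rho$ was used.

*Step (b). The estimator $\tilde\rho$.* Condition (3.4) is equivalent to $VR_n\to0$. It implies $V/n\to0$, and $V\tau_k^2\le VR_n|k|^r\to0$ for each $k$. Take $x=X-\bar X$. By (4.6) and (4.10), the sequence $(V^{1/2}\Delta_k)_k$ is tight in $\ell^2$. In the bound

$$V\sum_k\min(\Delta_k^2,\tau_k^2)\le\sum_{|k|\le m}V\tau_k^2+\sum_{|k|>m}V\Delta_k^2,$$

let first $n$ and then $m$ tend to infinity. The left side is seen to be $o_p(1)$. By (4.8), $V^{1/2}(\hat\Gamma[x]-\rho\gamma)$ has on $\mathscr B$ the limit in (4.10).

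By Step (f) above, $V^{1/2}(\hat\gamma-\gamma)=o_p(1)$. Also $1/\hat\gamma-1/\gamma_0$ is $o_p(1)$, and is uniformly bounded with probability tending to one. Multiplication by this function therefore tends to zero in probability, uniformly on compact subsets of $L^2(\mathscr B)$. The limit law for $\tilde\rho$ now follows from (4.9).

*Step (c). The estimator $\hat\rho$.* If $\rho\equiv0$ the claim follows from (2.2), so suppose not. By (2.1) it suffices to show that $V^{1/2}\operatorname{dist}(\tilde\rho,\mathscr C)\to0$ in probability.

Let $F$ be the spectral measure of $\rho$. Taking $\zeta_y=X(y)$ in (4.1) gives $\int|\psi^*|^2dF\le C\int|\psi|^2$ for all test functions $\psi$, so $F$ has a density. Consider the functions

$$u(t)=\int\cos(\theta^Tt)\,v(\theta)\,F(d\theta),\qquad v\text{ bounded and even.}$$

They are dense among the even functions of $L^2(\mathscr B)$. Indeed, an even function orthogonal to all of them has a real-analytic Fourier transform that vanishes $F$-almost everywhere. It then vanishes on a set of positive Lebesgue measure, and so everywhere.

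For each such $u$ we have $\rho+V^{-1/2}u\in\mathscr C$ once $V^{1/2}\ge\sup|v|$. The maps $u\mapsto V^{1/2}\operatorname{dist}(\rho+V^{-1/2}u,\mathscr C)$ have Lipschitz constant one. They therefore tend to zero uniformly on compact sets of even functions. Since $V^{1/2}(\tilde\rho-\rho)$ is even and tight, the claim follows. ∎

### Proof of Theorem 3.3

*Step (a). Preliminaries.* Decreasing $c$ decreases the loss, so assume $c\le1$. It suffices to construct covariances with Hölder norms bounded by some $C$, since all of them can then be multiplied by $L/C$.

Fix an integer $m$ with $2m>r+d+1$, and a nonzero $C^\infty$ covariance $\Phi_1$ supported in the open unit ball. Let $\Phi$ be the product of $\Phi_1$ and the covariance with spectral density $(1+|\theta|^2)^{-m}$, scaled so that $\Phi(0)=1$. Its spectral density is the convolution of $(1+|\theta|^2)^{-m}$ with a nonnegative Schwartz function, and so lies between two positive multiples of $(1+|\theta|^2)^{-m}$. Consequently $\|u^r\Phi(\cdot/u)\|_{(r)}\le C$ for $0<u\le1$.

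We use two standard facts. First, the sum of the two Kullback–Leibler divergences between $N(0,\Sigma)$ and $N(0,\Sigma+\Delta)$ is

$$\tfrac12\operatorname{tr}\{\Sigma^{-1}\Delta(\Sigma+\Delta)^{-1}\Delta\}. \tag{4.11}$$

This expression does not decrease if either inverse is replaced by a larger matrix in the positive definite order.

Secondly, let $\Sigma$ be the matrix at distinct points $s_i$ of a covariance whose spectral density is at least $C^{-1}(1+|\theta|^2)^{-m}$. If $\Psi\in C_c^\infty$ and $v_i=\Psi(s_i)$, then

$$v^T\Sigma^{-1}v\le C\|\Psi\|_{H^m}^2, \tag{4.12}$$

where $H^m$ is the Sobolev space. To see this, use Fourier inversion and the Cauchy–Schwarz inequality to get $(y^Tv)^2\le C\|\Psi\|_{H^m}^2\,y^T\Sigma y$, and take $y=\Sigma^{-1}v$.

*Step (b). The term $\lambda^{-d}$.* Compare $\Phi$ with $\Phi+c_1V^{-1/2}\Phi_1$. Given the sites, let $\Sigma$ and $\Sigma+\Delta$ be their matrices. Then (4.11) is at most

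$$\tfrac12\operatorname{vec}(\Delta)^T(\Sigma\otimes\Sigma)^{-1}\operatorname{vec}(\Delta).$$

Here $\Sigma\otimes\Sigma$ is the matrix of the covariance $\Phi(s)\Phi(s')$ on $\mathbb R^{2d}$ at the points $(t_i,t_j)$. Apply (4.12) in $\mathbb R^{2d}$, with $2m$ for $m$, to

$$\Psi(s,s')=c_1V^{-1/2}\Phi_1(s-s')\,\psi(s/\lambda),$$

where $\psi\in C_c^\infty$ equals one on the support of $f$. The divergence is at most $Cc_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. The two covariances are at squared distance of order $V^{-1}$, which proves this part of the bound.

*Step (c). A covariance that acts as noise.* Put $b=c\delta/8$. Let $q$ be either $2$ or any number greater than $r$. For a constant $C_1\ge1$ define

$$\Lambda_i=\prod_{j\ne i:\ |t_j-t_i|\le b}C_1\,(b/|t_j-t_i|)^q .$$

We claim that, for suitable $C_1$, there is a covariance $\rho_0$ supported in the unit ball, with $\|\rho_0\|_{(r)}\le C$, whose matrix at any distinct sites satisfies

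$$\Sigma_0^{-1}\preceq Cb^{-r}\operatorname{diag}(\Lambda_i). \tag{4.13}$$

For $q>r$ take $\rho_0=b^r\sum_{l\ge0}2^{-lq}\Phi(2^l\cdot/b)$. The Hölder norms of the terms are $O(2^{-l(q-r)})$, and so are summable. Let $d_i$ be the distance from $t_i$ to its nearest neighbour. In the matrix of the $l$th term, a site with $d_i\ge2^{-l}b$ is uncorrelated with all others. That matrix therefore dominates $b^r2^{-lq}\operatorname{diag}\{I(d_i\ge2^{-l}b)\}$. Summing over $l$ gives

$$\Sigma_0\succeq2^{-q}b^r\operatorname{diag}\{\min(1,d_i/b)^q\},$$

which implies (4.13).

For $q=2$ take $\rho_0=b^r\Phi(\cdot/b)$, and put $s_i=t_i/b$. Let $\psi$ be smooth and supported in the ball of radius $1/2$, with $\psi(0)=1$. Define

$$\Psi_i(s)=\psi(s-s_i)\prod_{j\ne i:\ |s_j-s_i|\le1}\frac{(s-s_j)^T(s_i-s_j)}{|s_i-s_j|^2},$$

and let $n_i$ be the number of factors in the product. Then $\Psi_i(s_j)$ is one for $j=i$ and zero otherwise. On the ball $|s-s_i|\le1/2$, the $j$th factor has $C^m$ norm at most $C/|s_i-s_j|$. The $C^m$ norm is submultiplicative up to a constant, and $1+n_i\le2^{n_i}$. So $(1+n_i)\|\Psi_i\|_{H^m}^2\le C\Lambda_i$ if $C_1$ is large. The support of $\Psi_i$ meets at most $n_i$ of the other supports, whence

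$$\Big\|\sum v_i\Psi_i\Big\|_{H^m}^2\le\sum(1+n_i)\,v_i^2\,\|\Psi_i\|_{H^m}^2\le C\sum\Lambda_iv_i^2 .$$

Now (4.12) gives (4.13).

*Step (d). Averaging over the design.* Choose $q$ as above and $\alpha\in(0,1]$ so that $\alpha q<d$. If $d>\min(r,2)$ we can take $\alpha=1$. If $d=\min(r,2)$ we can take any $\alpha<1$. Put $\vartheta=n^{1-1/\alpha}\le1$ and

$$\Xi=\sum_{i,j}\Lambda_i\Lambda_j\,I(c/2<|t_i-t_j|<c).$$

Condition on $t_i,t_j$ with $|t_i-t_j|>c/2$. The balls of radius $b$ around them are disjoint. So $(\Lambda_i\Lambda_j)^\alpha$ is a product of $n-2$ independent factors, one for each other site, each with mean at most

$$1+CV^{-1}b^d\int_{|u|\le1}|u|^{-\alpha q}du\le1+C/n .$$

Its conditional mean is thus bounded. Subadditivity of $u\mapsto u^\alpha$ gives $E\,\Xi^\alpha\le Cn^2/V$. With probability at least $1/2$, therefore, the design satisfies

$$\Xi\le C(n^2/V)^{1/\alpha}\le C\vartheta^{-2}n^2/V. \tag{4.14}$$

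*Step (e). The term $R_n$.* Let $\phi$ be a nonzero, even, smooth function supported in $\{c/2<|t|<c\}$. For $k\in\mathscr K=\{1,\dots,\lceil T\rceil\}^d$ put $\phi_k(t)=\phi(t)\cos(Bk^Tt)$. The inner product of $\phi_k$ and $\phi_l$ is the average of the Fourier transform of $\phi^2$ at $B(k-l)$ and $B(k+l)$. For a large fixed $B$ the Gram matrix is thus uniformly diagonally dominant, and

$$\Big\|\sum y_k\phi_k\Big\|^2\ge C^{-1}\sum y_k^2. \tag{4.15}$$

Recall that $\varepsilon=T^{-r-d}$. For $\omega\in\{0,1\}^{\mathscr K}$ define

$$\rho_\omega=\rho_0+T^{-r}\Phi(T\,\cdot)+c_1\vartheta\varepsilon\sum_{k\in\mathscr K}\omega_k\phi_k .$$

These functions vanish for $|t|\ge1$. Their Hölder norms are bounded, because $\|\phi_k\|_{(r)}\le CT^r$.

The second term has spectral density at least $C^{-1}\varepsilon(1+|\theta|/T)^{-2m}$. Since $1+|\theta|/T\le C(1+|\theta\pm Bk|)$ for $k\in\mathscr K$, and $\phi^*$ decreases rapidly,

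$$\sum_{k\in\mathscr K}|\phi_k^*(\theta)|\le C(1+|\theta|/T)^{-2m}.$$

So for small $c_1$, $\rho_\omega-\rho_0$ is a covariance. Each $\rho_\omega$ is therefore a covariance, and its matrix dominates $\Sigma_0$.

Let $\omega$ and $\omega'$ differ in one coordinate, and fix a design satisfying (4.14). By (4.11) and (4.13), the divergence between the two laws is at most

$$Cb^{-2r}c_1^2\vartheta^2\varepsilon^2\,\Xi\le Cc_1^2\,\delta^{-2r}\varepsilon^2n^2/V=Cc_1^2 .$$

For small $c_1$ their total variation distance is at most $1/2$.

We finish by Assouad's argument (Tsybakov 2009, Sect. 2.7). Let $\check\omega$ minimise $\|\check\rho-\rho_\omega\|$, and give $\omega$ the uniform distribution. On designs satisfying (4.14), each coordinate of $\check\omega$ is wrong with probability at least $1/4$. The expected fraction of wrong coordinates is thus at least $1/8$. So for some $\omega$ this fraction is at least $1/16$ with probability at least $1/16$. On that event, (4.15) gives

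$$\|\check\rho-\rho_\omega\|^2\ge\tfrac14\|\rho_{\check\omega}-\rho_\omega\|^2\ge C^{-1}\vartheta^2\varepsilon^2T^d=C^{-1}\vartheta^2R_n .$$

Here $\vartheta=1$ if $d>\min(r,2)$. If $d=\min(r,2)$, then $\vartheta^2\ge n^{-\eta}$ for $\alpha$ close to one. Taking the larger of this bound and that of Step (b) completes the proof. ∎

### Proof of Theorem 3.4

*Step (a). A telescoping identity.* Put $\rho_j=\rho-G_j*\rho$. This is the covariance of $X-u_j*X$, so $\sup|\rho_j|\le Cb_j^a$. Convolutions commute, and hence $\rho_{j-1}-G_j*\rho_{j-1}=\rho_j-G_{j-1}*\rho_j$. By induction on $l$,

$$\sum_{j=0}^lM_j*\rho_j=\rho_0-\rho_l+G_{l+1}*\rho_l .$$

Letting $l\to\infty$,

$$\rho=G_0*\rho+\sum_{j\ge0}M_j*\rho_j . \tag{4.16}$$

*Step (b). Variance due to the design.* Let $b\le\delta$ and $m\le4$. Let $H(s_1,\dots,s_m)$ be an $\mathscr F$-measurable function with $\|H(s)\|_2\le C\sigma(\lambda/b)^{m-1}$ for fixed $s$. Suppose that $H$ vanishes outside a deterministic set on which any one coordinate confines each of the others to an interval of length $Cb$.

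Disjoint $m$-tuples of sites contribute no conditional covariance. Pairs of $m$-tuples sharing $i\ge1$ sites form a fraction $O(n^{-i})$ of all pairs, and both members lie in the set with probability at most $C(b/\lambda)^{2m-i-1}$. Thus

$$E\operatorname{var}(\operatorname{ave}H\mid\mathscr F)\le C\sigma^2\sum_{i=1}^mn^{-i}(\lambda/b)^{i-1}\le C\sigma^2n^{-1}(\delta/b)^{m-1}.$$

With $\sigma=1$ and $b=\delta$, this gives the bound $C/n$ for $I_2$, $I_4$ and $D(t)$. With $m=4$, $b=b_j$ and $\sigma=b_j^a$, it gives

$$E\operatorname{var}\{D_j(t)\mid\mathscr F\}\le Cn^{-1}\delta^{2a}\,2^{-j(2a-3)}. \tag{4.17}$$

*Step (c). Conclusion.* Since $f$ is bounded and of bounded variation,

$$\int f(u)\prod_{i=2}^mf(u+v_i/\lambda)\,du=\int f^m+O(\max|v_i|/\lambda).$$

Hence $I_m=\int f^m+O_p(n^{-1/2})$ for $m=2,4$, and $\gamma=\gamma_0+O(1/\lambda)$ on $Q$, where now $h=f$. Substituting $s_i=s_1+v_i$ and using stationarity, we also find that uniformly on $\mathscr B$,

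$$ED_j(t)=\Big(\int f^4\Big)(M_j*\rho_j)(t)+O(b_j^a/\lambda).$$

Next, $E\{D_j(t)\mid\mathscr F\}=\lambda^{-1}\int f_\lambda(y)\zeta_y\,dy$, where $\zeta_y$ is the integral over $s_2,s_3,s_4$ with $s_1=y$. This variable depends on $X$ within a bounded distance of $y$, and $\|\zeta_y\|_2\le Cb_j^a$. By (4.1), the conditional mean has variance at most $Cb_j^{2a}/\lambda$. Combining these bounds with (4.17), and using $a>3/2$,

$$\sum_{j\ge0}\ \sup_{t\in\mathscr B}\Big\|D_j(t)-\Big(\int f^4\Big)(M_j*\rho_j)(t)\Big\|_2\le C\delta^a\lambda^{-1/2}.$$

Finally, $E(D\mid\mathscr F)=G_0*\Gamma_{xf_\lambda}$. By (4.16), and because the leading term below is even,

$$\lambda^{1/2}(\tilde\rho-\rho)=\gamma_0^{-1}\,G_0*\{\lambda^{1/2}(\Gamma_{xf_\lambda}-\rho\gamma)\}+O_p(\delta^{1/2}+\lambda^{-1/2})\quad\text{on }\mathscr B .$$

The proofs of (4.2) and (4.10) apply on any bounded interval, in particular on $[-c-2,c+2]$. Convolution with $G_0$ maps $L^2$ of that interval into $L^2(\mathscr B)$ with norm at most $3$, and converges strongly to restriction as $\delta\to0$. So (4.2) and (2.2) give the uniform rate, and (4.10) gives the limit law for $\tilde\rho$. Step (c) of the proof of Theorem 3.2 transfers that law to $\hat\rho$. ∎
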